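\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Algebraic degree and optimal rates for learning\\ Gaussian mixtures on a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian mixtures whose mixing distribution lies on a known compact set
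$S\subset\RR^d$. Jia, Polyanskiy and Wu tied the batch estimation rate of such a class to its
local Hellinger entropy, and the sequential rate to its global entropy. We ask which feature of
$S$ these two entropies measure. The dimension of $S$ does not determine them. If $S$ is an
$m$-dimensional $C^1$ manifold, the sequential KL risk divided by
$(\log n)^{m+1}/(\log\log n)^m$ converges to $\deg(S)/(2(m+1)!)$. Here $\deg(S)$ is the degree
of the smallest $m$-dimensional algebraic variety containing $S$, and is infinite if there is
none. Both rates have the same order as for an $m$-dimensional cube if and only if $S$ lies in
such a variety. For the Swiss roll the batch rate is
$(\log n)^2/(n\log\log n\,\log\log\log n)$, and a curve of any finite smoothness can be as hard
as the full ball. Nevertheless, for every infinite compact $S$, the sequential risk is
asymptotically $n\log n$ times the batch risk, up to factors depending only on $d$.
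\end{abstract}

\section{Introduction}

A Gaussian mixture is the law of a signal $\theta\sim\pi$ in $\RR^d$ observed in independent
standard normal noise. Its density is
$$f_\pi(x)=\int\varphi(x-\theta)\,\pi(d\theta),\qquad \varphi(x)=(2\pi)^{-d/2}e^{-|x|^2/2}.$$
Often the signal is known to lie on a set of low dimension, such as a curve, a surface or the
orbit of a group. For a compact set $S\subset\RR^d$ we therefore consider the class
$$\calP(S)=\{f_\pi:\supp(\pi)\subset S\}.$$
The task is to estimate $f\in\calP(S)$ from $n$ iid observations. The loss is either
$H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ or $\KL(f\|g)=\int f\log(f/g)$. In the batch problem one
estimate is made from the whole sample. In the sequential problem an estimate is made before
each observation, and the losses are added.

Sharp batch rates are known in several cases. For an interval in $\RR$, Chen and Wu
\cite[Theorem 18]{CW} proved an upper bound of order $\log n/(n\log\log n)$, which matches the
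lower bound of \cite[Theorem 20]{PW21}. For subgaussian mixing distributions on $\RR^d$ the rate
is $(\log n)^d/n$ \cite{KG,WL}. At the other extreme, maximum likelihood over a compact set
converges at the parametric rate when the true mixing distribution is fixed and finitely
supported \cite{ZV}. For a general compact $S$, the upper bound of \cite{SG} has order
$(\log n)^{d+1}/n$, and the shape of $S$ affects only its constant. We know of no earlier sharp
rate for a curved support of dimension less than $d$.

Our starting point is the work of Jia, Polyanskiy and Wu \cite{JPW}. Their Theorem 1 states that
for mixing distributions on the centered ball of radius $M\ge2$,
\begin{equation}\label{eq:JPW}
\KL(f_\pi\|f_\eta)\le 5154\,(M^2\vee d)\,H^2(f_\pi,f_\eta).
\end{equation}
The dependence on $d$ was later removed in \cite{LM}. From \eqref{eq:JPW} they derive a
description of the batch risk by local entropy and of the sequential risk by global entropy. The
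description is formulated for subclasses, so it attaches two entropies to each support $S$. This
raises two questions. Which feature of $S$ do these entropies measure? And can they vary
independently as $S$ varies?

A natural guess is that a smooth $m$-dimensional manifold behaves like an $m$-dimensional cube.
We show that this is true exactly when the manifold is algebraic. For a compact $m$-dimensional
$C^1$ manifold $S$, the sequential minimax risk $C_{KL,n}$ satisfies
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{(\log\log n)^m}{(\log n)^{m+1}}\;C_{KL,n}(\calP(S))
=\frac{\deg_m(S)}{2\,(m+1)!}.
\end{equation}
Here $\deg_m(S)$ is the degree of the Zariski closure of $S$ if that closure has dimension $m$,
and is $+\infty$ otherwise. The volume, diameter and curvature of $S$ do not enter. For
instance, any arc of a circle is asymptotically twice as costly as any segment. For $m=1$, the
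formula holds for every connected compact set with more than one point, with no smoothness
assumption. We also find the exact order of the rates for two transcendental examples, the helix
and the Swiss roll, and we construct differentiable curves that are as hard as the full ball.

The answer to the second question is no. For every infinite compact $S$, however irregular, the
global entropy at scale $\epsilon$ has the order of $\log(1/\epsilon)$ times the local entropy.
Thus the online-to-batch bound of Yang and Barron \cite{YB} loses exactly one logarithm on each
of these classes. The proof rests on a doubling inequality for the widths of the moment vectors
of $S$.

There are related ideas in complex analysis. The entropy and widths of analytic functions
restricted to a compact set are the subject of a classical problem of Kolmogorov; see
\cite{Niv}. Eroshkin \cite{Ero} used the growth of such entropy to study pluripolarity of
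manifolds. Algebraic sets have been characterized by polynomial growth estimates \cite{Sad} and
by tangential Markov inequalities \cite{BLMT}, and \eqref{eq:main} is a statistical criterion of
the same kind. Our examples were suggested by the smooth non-pluripolar curve of \cite{DF} and
by the estimates for polynomials on the exponential curve in \cite{CP}. The proofs below do not
rely on these results.

\paragraph{Notation}
Throughout, $S$ is compact and lies in the centered ball of radius $M\ge2$. We write
$L=\log(1/\epsilon)$ and $\|g\|_E=\sup_E|g|$. Cubes always have positive side length. The
relations $\lesssim$ and $\asymp$ are asserted for all small $\epsilon$ or all large $n$, beyond
a threshold that may depend on $S$. Their constants may depend on $S$, except that those in
$\lesssim_d$ and $\asymp_d$ depend only on $d$. We write $a\sim b$ if $a/b\to1$. Constants $c,C$
may change from line to line.

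\paragraph{Organization}
Section \ref{sec:main} contains the results. The degree formula is proved in Section
\ref{sec:degree}, the doubling inequality in Section \ref{sec:doubling}, and the statistical
statements in Section \ref{sec:stat}. The examples are treated in the appendices.

\section{Main Results}\label{sec:main}

We first state geometric results about one function of $S$, and then show that this function
determines the entropies and the risks. For $\theta\in\RR^d$ define the moment vector
$$v_\theta=\Big(\frac{\theta^\alpha}{\sqrt{\alpha!}}\Big)_{\alpha\in\NN^d}\in\ell^2(\NN^d),$$
and let $v_\pi=\int v_\theta\,\pi(d\theta)$. Both $\langle v_\theta,v_{\theta'}\rangle$ and
$\int\varphi(x-\theta)\varphi(x-\theta')/\varphi(x)\,dx$ equal $e^{\theta\cdot\theta'}$. This
gives the familiar identity
\begin{equation}\label{eq:iso}
\|v_\pi-v_\eta\|^2=\int\frac{(f_\pi-f_\eta)^2}{\varphi}.
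\end{equation}

\begin{definition}[Effective dimension]
For $\epsilon>0$, let $D_S(\epsilon)$ be the least dimension of a linear subspace
$V\subset\ell^2(\NN^d)$ such that $\dist(v_\theta,V)\le\epsilon$ for all $\theta\in S$.
\end{definition}

Thus $D_S$ is the counting function of the Kolmogorov widths of $\{v_\theta:\theta\in S\}$.

\begin{definition}[Degree and regularity]
Let $h_S(\ell)$ be the dimension of the space of restrictions to $S$ of polynomials of degree at
most $\ell$. For $1\le m\le d$ put
$$\deg_m(S)=\lim_{\ell\to\infty}\frac{m!\,h_S(\ell)}{\ell^m}\in[0,\infty].$$
We call $S$ \emph{$m$-regular} if it is the closure of a nonempty union of $m$-dimensional
embedded $C^1$ submanifolds. We also call every connected compact set with more than one point
$1$-regular.
\end{definition}

The limit exists because $h_S$ is the Hilbert function of the Zariski closure $Z\subset\CC^d$ of
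$S$. It is infinite if $\dim Z>m$, and it equals the degree of $Z$ if $Z$ has pure dimension $m$
\cite{Mum}. For example, a cube has degree $1$, a spherical cap has degree $2$, a torus of
revolution has degree $4$, and the boundary of a convex $k$-gon has degree $k$.

Our main geometric result is the following.

\begin{theorem}\label{thm:degree}
If $S$ is $m$-regular, then $\deg_m(S)\in\{1,2,\dots\}\cup\{\infty\}$ and
$$\lim_{\epsilon\to0}\frac{D_S(\epsilon)}{(L/\log L)^m}=\frac{2^m}{m!}\,\deg_m(S).$$
\end{theorem}

The next result needs no assumption on $S$. It says that squaring the accuracy costs only a
constant factor in dimension.

\begin{theorem}\label{thm:doubling}
For every compact $S\subset\RR^d$ and every $\epsilon>0$,
$$D_S(\sqrt2\,\epsilon^2)\le 2^{d+2}D_S(\epsilon).$$
\end{theorem}

\begin{remark}
The constant is optimal within a factor of four. Indeed, for a ball, Theorem \ref{thm:degree}
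shows that the ratio of the two dimensions tends to $2^d$. Since
$\sqrt2\epsilon^2\le\epsilon^{3/2}$ for $\epsilon\le1/2$, iteration gives
\begin{equation}\label{eq:power}
D_S(\epsilon^b)\le C(b,d)\,D_S(\epsilon),\qquad b\ge1,\quad\epsilon\le1/2.
\end{equation}
\end{remark}

When the degree is infinite, Theorem \ref{thm:degree} does not say how much is lost. For
analytic manifolds the loss is small.

\begin{theorem}\label{thm:analytic}
If $S$ is a compact subset of an $m$-dimensional real-analytic submanifold, then
$D_S(\epsilon)\lesssim L^m$. Moreover, let $I=[a,b]$ with $0<a<b$.
\begin{enumerate}
\item For the helix $S=\{(\cos t,\sin t,t):t\in I\}$,
$$D_S(\epsilon)\asymp\frac{L}{\log\log L}.$$
\item For the Swiss roll $S=\{(t\cos t,t\sin t,y):t\in I,\ y\in[0,1]\}$,
$$D_S(\epsilon)\asymp\frac{L^2}{\log L\,\log\log L}.$$
\end{enumerate}
\end{theorem}

Without analyticity, low dimension may bring no gain at all.

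\begin{theorem}\label{thm:smooth}
Let $d\ge2$. For every integer $r\ge1$ there is an embedded $C^r$ arc $S\subset\RR^d$ with
$D_S(\epsilon)\asymp(L/\log L)^d$. For every function $\omega$ with $\omega(\epsilon)\to\infty$
as $\epsilon\to0$, there is an embedded $C^\infty$ arc with
$D_S(\epsilon)\gtrsim(L/\log L)^d/\omega(\epsilon)$.
\end{theorem}

We turn to the statistical consequences, using the definitions of \cite{JPW}.

\begin{definition}[Covering numbers and minimax risks]
Let $\calN_H(\calP,\epsilon)$ be the least number of Hellinger balls of radius $\epsilon$ that
cover $\calP$. With $B_H(f,\rho)$ the Hellinger ball of radius $\rho$ about $f$, let
$$\calN_{loc,H}(\calP,\epsilon)
=\sup_{f\in\calP,\ \rho\ge\epsilon}\calN_H\big(B_H(f,\rho)\cap\calP,\ \rho/2\big).$$
For iid observations $X_1,\dots,X_n$ with density $f$, the batch and sequential risks are
$$R_{H^2,n}(\calP)=\inf_{\hat f}\sup_{f\in\calP}\EE_fH^2(f,\hat f),\qquad
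C_{KL,n}(\calP)=\inf_{\hat f_1,\dots,\hat f_n}\sup_{f\in\calP}\sum_{t=1}^n\EE_f\KL(f\|\hat f_t).$$
Here $\hat f$ may use the whole sample, and $\hat f_t$ may use $X_1,\dots,X_{t-1}$.
\end{definition}

Exchanging the two losses changes either risk of $\calP(S)$ by at most a factor depending on $M$
and $d$. To see this, project the estimator onto the class in Hellinger distance, and use
\eqref{eq:JPW} and $H^2\le\KL$.

\begin{theorem}\label{thm:stat}
Let $S\subset\RR^d$ be infinite and compact, and put
$\Gamma_S(\epsilon)=\int_\epsilon^1D_S(u)\,\frac{du}{u}$. Then
$\Gamma_S(\epsilon)\asymp_d D_S(\epsilon)\log(1/\epsilon)$, and
\begin{align*}
\log\calN_{loc,H}(\calP(S),\epsilon)&\asymp_d D_S(\epsilon),
&\log\calN_H(\calP(S),\epsilon)&\sim\Gamma_S(\epsilon),\\
R_{H^2,n}(\calP(S))&\asymp_d\frac{D_S(n^{-1/2})}{n},
&C_{KL,n}(\calP(S))&\sim\Gamma_S(n^{-1/2}).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor}
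Write $R_n=R_{H^2,n}(\calP(S))$ and $\kappa_n=\log n/\log\log n$.
\begin{enumerate}
\item For every infinite compact $S$, we have $C_{KL,n}(\calP(S))\asymp_d(n\log n)\,R_n$.
\item If $S$ is $m$-regular, then \eqref{eq:main} holds. If $S$ also lies in an algebraic variety
of dimension $m$, then $R_n\asymp_d\deg_m(S)\,\kappa_n^m/n$. Otherwise
$nR_n/\kappa_n^m\to\infty$.
\item For the helix and the Swiss roll, respectively,
$$R_n\asymp\frac{\log n}{n\log\log\log n},\qquad
R_n\asymp\frac{(\log n)^2}{n\,\log\log n\,\log\log\log n}.$$
\item For every finite $r$, some $C^r$ arc in $\RR^d$ has $R_n\asymp\kappa_n^d/n$, which is the
rate of the full ball.
\end{enumerate}
\end{corollary}

These statements are asymptotic for a fixed $S$, and the following questions remain open.

\begin{enumerate}
\item \textbf{Effective thresholds.} A very flat arc behaves like a segment until $n$ is large.
At what sample size does the degree of a given variety become visible?
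\item \textbf{The batch constant.} Formula \eqref{eq:main} gives the exact sequential constant,
whereas we determine the batch risk only within factors depending on $d$. For algebraic
$m$-regular $S$, does $nR_n/\kappa_n^m$ converge to $\deg_m(S)/(4\,m!)$, as a count of
parameters suggests?
\item \textbf{Topological manifolds.} For $m=1$, Theorem \ref{thm:degree} needs only
connectedness. Can the $C^1$ assumption be dropped for $m\ge2$?
\end{enumerate}

\section{Proof of Theorem \ref{thm:degree}}\label{sec:degree}

The upper bound comes from truncating the moment vector.

\begin{lemma}\label{lem:trunc}
For every compact $S$ we have $D_S(\epsilon)\le h_S(\ell)$ for some $\ell=(2+o(1))L/\log L$. In
particular, $D_S(\epsilon)\lesssim_d(L/\log L)^d$.
\end{lemma}

\begin{proof}
Set the coordinates of $v_\theta$ with $|\alpha|>\ell$ to zero. The resulting vectors, for
$\theta\in S$, span a space of dimension $h_S(\ell)$. The squared error is
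$\sum_{i>\ell}|\theta|^{2i}/i!\le e^{M^2}M^{2\ell+2}/(\ell+1)!=e^{-(1+o(1))\ell\log\ell}$.
\end{proof}

All lower bounds on $D_S$ come from duality. For a complex polynomial
$g=\sum_\alpha g_\alpha\theta^\alpha$, let $\|g\|_F^2=\sum_\alpha\alpha!\,|g_\alpha|^2$ be its
squared Fock norm. We will use
\begin{equation}\label{eq:fock}
\|g\|_F\le\sqrt{(\deg g)!}\;\sum_\alpha|g_\alpha|,
\end{equation}
together with the fact that $\sum_\alpha|g_\alpha|$ is submultiplicative.

\begin{lemma}\label{lem:dual}
Let $G$ be a $k$-dimensional complex space of polynomials such that
$\|g\|_S>\epsilon\|g\|_F$ for every nonzero $g\in G$. Then $D_S(\epsilon)\ge k$.
\end{lemma}

\begin{proof}
The functional $\lambda_g(v)=\sum_\alpha g_\alpha\sqrt{\alpha!}\,v_\alpha$ has norm at most
$\|g\|_F$ and satisfies $\lambda_g(v_\theta)=g(\theta)$. If $\dim V<k$, then $\lambda_g$ vanishes
on $V$ for some nonzero $g\in G$. Hence
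$\epsilon\|g\|_F<\|g\|_S\le\|g\|_F\sup_{\theta\in S}\dist(v_\theta,V)$.
\end{proof}

Write $|p|$ for the largest modulus of a coefficient of a polynomial, or of a tuple of
polynomials. Let $Q\subset\RR^m$ be a cube. Bernstein's growth inequality in each variable,
followed by Cauchy's estimate, gives
\begin{equation}\label{eq:bern}
|p|\le C_Q^{\ell}\,\|p\|_Q\qquad\text{whenever }\deg p\le\ell.
\end{equation}

The main idea is to fold $S$ onto a cube by a polynomial map. If a map of degree $j$ covers the
cube with $N$ sheets, then each sheet carries its own copy of the polynomials on the cube, at the
price of multiplying degrees by $j$. The gain is $N/j^m$. On a variety, B\'ezout's theorem bounds
this ratio by the degree. On a transcendental set we will make it arbitrarily large.

Fix a polynomial map $w:\CC^d\to\CC^m$ of degree at most $j$, distinct points
$z_1,\dots,z_N\in\CC^d$, and polynomials $u_1,\dots,u_N$ with $u_i(z_k)=\delta_{ik}$. For a tuple
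$p=(p_1,\dots,p_N)$ of polynomials on $\CC^m$ of degree at most $\ell$, where $\ell\ge1$, set
$$g_p=\sum_{i=1}^Nu_i\cdot(p_i\circ w).$$
In the rest of this section, constants do not depend on $p$ or $\ell$.

\begin{lemma}\label{lem:sheets}
\begin{enumerate}
\item Let $E_1,\dots,E_N\subset\CC^d$ be sets such that $\sum_k|u_k(z)-\delta_{ik}|\le1/2$ for
all $z\in E_i$. Suppose that $\bigcap_iw(E_i)$ contains a cube $Q\subset\RR^m$. Then
$\max_i\|g_p\|_{E_i}\ge C^{-\ell}|p|$.
\item If $\|g_p\|_S\ge C^{-\ell}|p|$ for all $\ell$ and $p$, then
$$\liminf_{\epsilon\to0}\frac{D_S(\epsilon)}{(L/\log L)^m}\ge\frac{2^m}{m!}\cdot\frac{N}{j^m}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, fix $s\in Q$. Choose $i$ maximizing $|p_i(s)|$, and choose $z\in E_i$ with $w(z)=s$.
Then $|g_p(z)-p_i(s)|\le\frac12|p_i(s)|$, so $|g_p(z)|\ge\frac12\max_k|p_k(s)|$. Now take the
supremum over $s$ and apply \eqref{eq:bern}.

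For part 2, the hypothesis makes $p\mapsto g_p$ injective. Its image therefore has dimension
$N\binom{\ell+m}{m}\ge N\ell^m/m!$. The degree of $g_p$ is at most $j\ell+C$, and the moduli of
its coefficients sum to at most $C^\ell|p|$. By \eqref{eq:fock},
$$\|g_p\|_F\le\exp\big((j/2+o(1))\,\ell\log\ell\big)\,\|g_p\|_S$$
uniformly in $p$. Hence Lemma \ref{lem:dual} applies for some $\ell=(2/j-o(1))L/\log L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
Lemma \ref{lem:trunc} shows that the upper limit is at most $2^m\deg_m(S)/m!$. It remains to
prove the lower bound.

In the manifold case, let $S^\circ$ be the dense union of $C^1$ submanifolds. For
$x\in S^\circ$, fix one such submanifold through $x$, and a real linear map $P_x:\RR^d\to\RR^m$
that is bijective on its tangent space at $x$. In the connected case, let $S^\circ=S$. There we
use the boundary bumping theorem: every neighborhood of a point $x\in S$ contains a connected
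subset of $S$ that contains $x$ and has more than one point.

\medskip\noindent\emph{Case 1: $\deg_m(S)=\infty$.}
Fix $r\ge1$ and let $N=h_S(r)$. Since $S^\circ$ is dense, there are points
$z_1,\dots,z_N\in S^\circ$ and real polynomials $u_i$ of degree at most $r$ with
$u_i(z_k)=\delta_{ik}$.

In the manifold case, take
$$w(x)=\sum_{i=1}^Nu_i(x)^2\,P_{z_i}(x-z_i).$$
Then $w(z_i)=0$ and the derivative of $w$ at $z_i$ is $P_{z_i}$. By the inverse function theorem,
$w$ maps every neighborhood of $z_i$ in $S$ onto a neighborhood of $0$ in $\RR^m$.

In the connected case, take $w(x)=\sum_iu_i(x)^2|x-z_i|^2$. This polynomial is nonnegative on
$\RR^d$ and has an isolated real zero at each $z_i$. Thus the image of every neighborhood of
$z_i$ in $S$ contains an interval $[0,\delta]$ with $\delta>0$.

In both cases $w$ has degree at most $2r+2$, and Lemma \ref{lem:sheets} applies with $E_i$ a
small neighborhood of $z_i$ in $S$. The lower limit is therefore at least
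$h_S(r)/(m!\,(r+1)^m)$. This tends to infinity with $r$.

\medskip\noindent\emph{Case 2: $\deg_m(S)<\infty$.}
Now the Zariski closure $Z\subset\CC^d$ has dimension at most $m$. Consider an irreducible
component of $Z$, and let $X$ be the set of its points that are smooth points of $Z$. Then $X$ is
a connected complex manifold and a nonempty Zariski open subset of $Z$ \cite{Mum}. Since
$S^\circ$ is Zariski dense in $Z$, there is a point $x\in S^\circ\cap X$, and $Z$ coincides with
$X$ near $x$. We claim that
\begin{equation}\label{eq:chart}
\dim X=m,\ \text{ and in some holomorphic chart of $X$ the set $S\cap X$ contains a cube of }\RR^m.
\end{equation}

In the manifold case, the tangent space $T_xX$ contains the complexification of a real
$m$-plane. So $\dim X=m$, and the complex extension of $P_x$ is a chart near $x$. It maps a
neighborhood of $x$ in the real submanifold onto an open subset of $\RR^m$.

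In the connected case, $x$ is not isolated in $S$. So $\dim X=1$, and $T_xX$ contains a real unit
vector, namely a limit of secant directions of $S$. A real linear form that does not vanish on
this vector is a chart near $x$. It maps a small nontrivial connected subset of $S$ injectively
into $\RR$, and the image is an interval. This proves \eqref{eq:chart}.

It follows that $Z$ has pure dimension $m$, and that $N=\deg_m(S)$ is its degree, a positive
integer. A generic affine subspace of codimension $m$ meets $Z$ transversally in $N$ smooth
points \cite{Mum}. So there are an affine map $w:\CC^d\to\CC^m$ and smooth points $z_1,\dots,z_N$
of $Z$ at which $w$ vanishes and $w|_Z$ is locally biholomorphic. Choose any interpolating
polynomials $u_i$, and let $E_i$ be a small compact neighborhood of $z_i$ in $Z$. Part 1 of Lemma
\ref{lem:sheets} gives $\max_i\|g_p\|_{E_i}\ge C^{-\ell}|p|$.

The sets $E_i$ need not meet $S$, so we transfer this bound by the two-constants theorem (see
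\cite{Kli}), in the following standard form. Let $X$ be a connected complex manifold of dimension
$m$, let $E\subset X$ contain a cube of $\RR^m$ in some chart, and let $K\subset X$ be compact.
Then there are $\beta\in(0,1)$ and a compact $K'\subset X$ such that
$$\|g\|_K\le\|g\|_E^{\beta}\,\|g\|_{K'}^{1-\beta}\qquad\text{for all holomorphic $g$ on $X$}.$$
(One applies the one-variable theorem in each coordinate, along finite chains of charts.) By
\eqref{eq:chart}, we may take $K=E_i$ and $E=S\cap X$, where $X$ is the manifold containing
$z_i$. On any fixed compact set, $|g_p|\le C^\ell|p|$. Hence for some $i$,
$$C^{-\ell}|p|\le\|g_p\|_S^{\beta_i}\,(C^\ell|p|)^{1-\beta_i}.$$
There are only finitely many $\beta_i$, so $\|g_p\|_S\ge C^{-\ell}|p|$ with a larger $C$. Part 2
of Lemma \ref{lem:sheets}, with $j=1$, gives the lower limit $2^mN/m!$.
\end{proof}

\section{Proof of Theorem \ref{thm:doubling}}\label{sec:doubling}

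If two polynomials are at most $\epsilon$ on $S$, their product is at most $\epsilon^2$. The
theorem is thus an approximate version of an algebraic fact: squaring an ideal of polynomials in
$d$ variables multiplies its codimension by at most $2^d$. We replace the count of codimension by
a trace, which is stable under approximation.

Let $(\delta_\alpha)$ be the standard basis of $\ell^2=\ell^2(\NN^d)$. Define
$J:\ell^2\to\ell^2\otimes\ell^2$ by
$$J\delta_\alpha=\sum_{\beta\le\alpha}\Big(2^{-|\alpha|}\binom{\alpha}{\beta}\Big)^{1/2}\,
\delta_\beta\otimes\delta_{\alpha-\beta}.$$
This is the balanced beam splitter of quantum optics. By the binomial theorem, the vectors
$J\delta_\alpha$ have unit norm. Their supports are disjoint, so $J$ is an isometry. Comparing
coordinates shows that
$$Jv_\theta=v_{\theta/\sqrt2}\otimes v_{\theta/\sqrt2}.$$

Let $V$ attain $D=D_S(\epsilon)$. The contraction $\delta_\alpha\mapsto2^{-|\alpha|/2}\delta_\alpha$
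sends $v_\theta$ to $v_{\theta/\sqrt2}$. Let $\Pi$ be the orthogonal projection onto the image of
$V$ under this contraction, and put $A=I-\Pi$. Then $\tr\Pi\le D$, and
$\|Av_{\theta/\sqrt2}\|\le\epsilon$ for $\theta\in S$. The operator $B=J^*(A\otimes A)J$ satisfies
$0\preceq B\preceq I$ and
\begin{equation}\label{eq:B}
\langle v_\theta,Bv_\theta\rangle=\|Av_{\theta/\sqrt2}\|^4\le\epsilon^4,\qquad\theta\in S.
\end{equation}

We next bound the trace of $I-B$. Since $\sum_{a\ge b}2^{-a}\binom ab=2$ for every integer
$b\ge0$,
$$\tr\big(J^*(\Pi\otimes I)J\big)
=\sum_\alpha\sum_{\beta\le\alpha}2^{-|\alpha|}\binom\alpha\beta\langle\delta_\beta,\Pi\delta_\beta\rangle
=2^d\tr\Pi.$$
The same holds for $I\otimes\Pi$. As $I-A\otimes A\preceq\Pi\otimes I+I\otimes\Pi$, we obtain
$\tr(I-B)\le2^{d+1}D$.

Let $W$ be spanned by the eigenvectors of $I-B$ with eigenvalue greater than $1/2$. Then
$\dim W\le2^{d+2}D$, and $\langle v,Bv\rangle\ge\frac12\dist(v,W)^2$ for every $v$. By
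\eqref{eq:B}, we have $\dist(v_\theta,W)\le\sqrt2\,\epsilon^2$ for all $\theta\in S$. \qed

\section{Proof of Theorem \ref{thm:stat} and Corollary \ref{cor}}\label{sec:stat}

We drop $S$ from the notation. Interpolation at $k$ points of $S$ and Lemma \ref{lem:dual} show
that $D(\epsilon)\ge k$ for small $\epsilon$. As $S$ is infinite, $D(\epsilon)\to\infty$.

By monotonicity, $\frac12L\,D(\sqrt\epsilon)\le\Gamma(\epsilon)\le L\,D(\epsilon)$. So
\eqref{eq:power} gives $\Gamma(\epsilon)\asymp_dL\,D(\epsilon)$. For $0<\delta<1$ it also gives
$\Gamma(\epsilon^{1+\delta})-\Gamma(\epsilon^{1-\delta})\le2\delta L\,D(\epsilon^2)
\lesssim_d\delta\,\Gamma(\epsilon)$. Hence
\begin{equation}\label{eq:slow}
\Gamma(\epsilon^{1+o(1)})\sim\Gamma(\epsilon).
\end{equation}
Because of \eqref{eq:slow}, a crude comparison between Hellinger distance and moment distance is
enough. A comparison of this type with total variation is proved in \cite{JG}.

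\begin{lemma}\label{lem:compare}
Let $\pi,\eta$ be supported on $S$. If one of $H(f_\pi,f_\eta)$ and $\|v_\pi-v_\eta\|$ is at most
$t\le1$, then both are at most $Ct\exp\big(M\sqrt{2\log(1/t)}\big)$, where $C=C(M,d)$.
\end{lemma}

\begin{proof}
The functions $a=f_\pi/\varphi$ and $b=f_\eta/\varphi$ lie between $e^{-M|x|-M^2/2}$ and
$e^{M|x|}$. By \eqref{eq:iso}, the squared distances are $\int(\sqrt a-\sqrt b)^2\varphi$ and
$\int(a-b)^2\varphi$. On $|x|\le R$ the two integrands agree within a factor $Ce^{MR}$. The region
$|x|>R$ contributes at most $\int_{|x|>R}e^{2M|x|}\varphi\le Ce^{-R^2/4}$ to either integral. Take
$R^2=8\log(1/t)$.
\end{proof}

\paragraph{Global entropy.}
Let $\calK$ be the compact convex set of all $v_\pi$ with $\supp(\pi)\subset S$. Let
$N(\epsilon)$ be its covering number in $\ell^2$. The centers of any cover can be moved into the
covered set by doubling the radius. So by Lemma \ref{lem:compare} and \eqref{eq:slow}, it suffices
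to show that $\log N(\epsilon)\sim\Gamma(\epsilon)$. Bounds on entropy by an integral of this form
go back to Mityagin \cite{Mit}.

For the upper bound, fix $b\ge2$ and let $u_j=b^{-j}$. By convexity, $\calK$ lies within $u_j$ of
a subspace of dimension $D(u_j)$. Projecting onto this subspace, we see that the part of $\calK$
in any ball of radius $2u_{j-1}$ is covered by $(1+4b)^{D(u_j)}$ balls of radius $2u_j$. Therefore
$$\log N(2u_k)\le\log N(2)+\log(1+4b)\sum_{j=1}^kD(u_j)
\le\log N(2)+\frac{\log(1+4b)}{\log b}\,\Gamma(u_{k+1}).$$
Use \eqref{eq:slow} and let $b\to\infty$. This gives
$\log N(\epsilon)\le(1+o(1))\Gamma(\epsilon)$.

For the lower bound, let $k=D(\epsilon)$. Choose $\theta_1,\dots,\theta_k\in S$ in turn, with
$\theta_j$ maximizing the distance $s_j$ from $v_{\theta_j}$ to the span of the earlier vectors.
Then $s_j>u$ whenever $u\ge\epsilon$ and $j\le D(u)$. Consequently
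$$\sum_{j=2}^k\log\frac{s_j}{\epsilon}\ge\int_\epsilon^1(D(u)-1)\frac{du}u=\Gamma(\epsilon)-L.$$
The simplex with vertices $v_{\theta_j}$ lies in $\calK$ and has $(k-1)$-dimensional volume at
least $s_2\cdots s_k/(k-1)!$. A ball of radius $\epsilon$ covers a part of it of volume at most
$(2\epsilon)^{k-1}$. Hence
$$\log N(\epsilon)\ge\Gamma(\epsilon)-L-k\log(2k).$$
Both error terms are $o(kL)=o(\Gamma(\epsilon))$, since $k\to\infty$ and $k\lesssim L^d$.

\paragraph{Sequential risk.}
We follow the methods of \cite{HO,YB}. By the chain rule, a sequence of estimators is the same as
a joint density $Q$ for the sample, and its cumulative risk is $\KL(f^{\otimes n}\|Q)$.

Take a cover of $\calP(S)$ of radius $2n^{-1/2}$, with at most $\calN_H(\calP(S),n^{-1/2})$
centers $f_i\in\calP(S)$. Let $Q$ be the average of the $f_i^{\otimes n}$. By \eqref{eq:JPW},
$$\KL(f^{\otimes n}\|Q)\le\log\calN_H(\calP(S),n^{-1/2})+n\min_i\KL(f\|f_i)
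\le(1+o(1))\,\Gamma(n^{-1/2}).$$

Conversely, let $\epsilon=n^{-1/2}(\log n)^{d+1}$ and $N=\calN_H(\calP(S),\epsilon)$. There are
$N$ members of $\calP(S)$ at pairwise distance greater than $\epsilon$. We have
$\log N\sim\Gamma(n^{-1/2})=o(n\epsilon^2)$. So maximum likelihood among these members errs with
probability at most $N(1-\epsilon^2/2)^n=o(1)$. By Fano's inequality, the mutual information
between a uniformly chosen member and the sample is at least $(1-o(1))\log N$. For every $Q$, the
average of $\KL(f^{\otimes n}\|Q)$ over the members is at least this mutual information. Thus
$C_{KL,n}\sim\Gamma(n^{-1/2})$.

\paragraph{Upper bounds on local entropy and batch risk.}
We combine Theorem \ref{thm:doubling} with the volume argument that \cite[Theorem 2]{CLMQZ} gives
for finite dictionaries. Let $\epsilon\le1/32$, and let $\Pi$ be the projection onto a subspace
attaining $D(\epsilon^3)$. If $\Pi v_\pi=\Pi v_\eta$, then by \eqref{eq:iso} and Cauchy--Schwarz,
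\begin{equation}\label{eq:fiber}
H^2(f_\pi,f_\eta)\le\int|f_\pi-f_\eta|\le\|v_\pi-v_\eta\|\le2\epsilon^3\le(\epsilon/4)^2.
\end{equation}

Fix $f\in\calP(S)$ and $\rho\ge\epsilon$. Let $\calA$ be the convex set of mixing distributions
$\pi$ on $S$ with $H(f_\pi,f)\le\rho$. Suppose that $\pi_1,\dots,\pi_N\in\calA$ have mixtures at
pairwise distance greater than $\rho/2$. Put $\calA_i=(1-t)\pi_i+t\calA\subset\calA$, where
$t=1/256$. By convexity of $H^2$, the mixtures from $\calA_i$ are within $2\rho\sqrt t=\rho/8$ of
$f_{\pi_i}$. So mixtures from different $\calA_i$ are more than $\rho/4$ apart.

By \eqref{eq:fiber}, the images of the $\calA_i$ under $\pi\mapsto\Pi v_\pi$ are disjoint. Each is
a copy of the image of $\calA$, scaled by $t$ and contained in that image. Comparing volumes in
its affine hull gives $N\le256^{D(\epsilon^3)}$. With \eqref{eq:power}, this yields
$\log\calN_{loc,H}(\calP(S),\epsilon)\lesssim_dD(\epsilon)$.

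The theorem of Le Cam and Birg\'e \cite{LC,Bir} (see also \cite{PW}) states that for a universal
constant $C$ and every $\epsilon>0$,
\begin{equation}\label{eq:LCB}
R_{H^2,n}(\calP)\le C\Big(\epsilon^2+\frac{1+\log\calN_{loc,H}(\calP,\epsilon)}n\Big).
\end{equation}
Taking $\epsilon=n^{-1/2}$ gives $R_{H^2,n}\lesssim_dD(n^{-1/2})/n$.

\paragraph{Lower bounds on batch risk and local entropy.}
Let $\epsilon=n^{-1/5}$ and $k=D(\epsilon)$. Choose $\theta_1,\dots,\theta_k\in S$ to maximize the
Gram determinant of the $v_{\theta_i}$. The maximum is positive, by the successive choice made
above. Each $v_{\theta_i}$ then has the largest possible distance from the span of the other
$k-1$ vectors, and that distance exceeds $\epsilon$. Hence
\begin{equation}\label{eq:cond}
\Big\|\sum_ia_iv_{\theta_i}\Big\|\ge\epsilon\|a\|_\infty,\qquad a\in\RR^k.
\end{equation}

Let $q=\frac1k\sum_i\varphi(\cdot-\theta_i)$. On the hyperplane $\sum_ia_i=0$ define
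$$f_a=q+\sum_ia_i\varphi(\cdot-\theta_i),\qquad|a|_q^2=\int\frac{(f_a-q)^2}{q}.$$
Then $|\cdot|_q$ is a Euclidean norm. If $\|a\|_\infty\le1/(2k)$, then $f_a\in\calP(S)$ and
$q/2\le f_a\le3q/2$. For two such vectors,
\begin{equation}\label{eq:flat}
\tfrac16|a-a'|_q^2\le H^2(f_a,f_{a'})\le\tfrac12|a-a'|_q^2.
\end{equation}

Suppose that $\|a\|_\infty=1/(2k)$. By \eqref{eq:cond}, the moment distance between $f_a$ and $q$
is at least $\epsilon/(2k)=\epsilon^{1+o(1)}$. Lemma \ref{lem:compare} then gives
$|a|_q\ge H(f_a,q)\ge\epsilon^2$ for large $n$. By homogeneity, $|a|_q\le n^{-2/5}$ implies
$\|a\|_\infty\le1/(2k)$.

Let $b_1,\dots,b_{k-1}$ be orthonormal for $|\cdot|_q$. For $\tau\in\{0,1\}^{k-1}$ put
$a_\tau=\frac1{2\sqrt n}\sum_i\tau_ib_i$. For large $n$, all these vectors have norm at most
$n^{-2/5}$. By \eqref{eq:flat}, $H^2(f_{a_\tau},f_{a_{\tau'}})$ is at least $1/(24n)$ times the
Hamming distance between $\tau$ and $\tau'$. For neighboring vertices it is at most $1/(8n)$, so
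their $n$-fold products have total variation distance at most $1/\sqrt8$. Assouad's lemma gives
$R_{H^2,n}\ge c(k-1)/n$ with a universal $c>0$. By \eqref{eq:power}, we have
$k\asymp_dD(n^{-1/2})$, which proves the batch lower bound.

Finally, let $\epsilon$ be any small number and apply \eqref{eq:LCB} with
$n=\lfloor\epsilon^{-2}\rfloor$. This gives
$D(\epsilon)\lesssim_d1+\log\calN_{loc,H}(\calP(S),\epsilon)$. Since $D(\epsilon)\to\infty$, the
proof of Theorem \ref{thm:stat} is complete. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Part 1 is immediate from Theorem \ref{thm:stat}. For part 2, write
$\Gamma(\epsilon)=\int_0^LD(e^{-t})\,dt$. Theorem \ref{thm:degree} gives
$$\frac{(\log L)^m}{L^{m+1}}\,\Gamma(\epsilon)\longrightarrow\frac{2^m\deg_m(S)}{(m+1)!},$$
also when the degree is infinite. Substituting $L=\frac12\log n$ yields \eqref{eq:main}. The batch
statements in parts 2--4 follow by the same substitution in Theorems \ref{thm:degree},
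\ref{thm:analytic} and \ref{thm:smooth}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bir} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de
l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65:181--237, 1983.

\bibitem{BLMT} L.~Bos, N.~Levenberg, P.~Milman and B.~A. Taylor. Tangential Markov inequalities
characterize algebraic submanifolds of $\RR^N$. \emph{Indiana Univ. Math. J.}, 44, 1995.

\bibitem{CW} J.~Chen and Y.~Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via
polynomial approximation. arXiv:2605.02070, 2026.

\bibitem{CP} D.~Coman and E.~A. Poletsky. Bernstein--Walsh inequalities and the exponential curve
in $\CC^2$. \emph{Proc. Amer. Math. Soc.}, 131, 2003.

\bibitem{CLMQZ} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy. Ratio covers of
convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

\bibitem{DF} K.~Diederich and J.~E. Forn{\ae}ss. A smooth curve in $\CC^2$ which is not a
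pluripolar set. \emph{Duke Math. J.}, 49, 1982.

\bibitem{Ero} O.~Eroshkin. Pluripolarity of manifolds. Preprint, 2008.

\bibitem{HO} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative
entropy risk. \emph{Ann. Statist.}, 25:2451--2492, 1997.

\bibitem{JPW} Z.~Jia, Y.~Polyanskiy and Y.~Wu. Entropic characterization of optimal rates for
learning Gaussian mixtures. In \emph{Conference on Learning Theory}, 2023. arXiv:2306.12308.

\bibitem{JG} J.~Jung and C.~Gao. Sharp inequalities between total variation and Hellinger
distances for Gaussian mixtures. arXiv:2602.03202, 2026.

\bibitem{KG} A.~K.~H. Kim and A.~Guntuboyina. Minimax bounds for estimating multivariate Gaussian
location mixtures. \emph{Electron. J. Stat.}, 16:1461--1484, 2022.

\bibitem{Kli} M.~Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.

\bibitem{LC} L.~Le Cam. Convergence of estimates under dimensionality restrictions.
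\emph{Ann. Statist.}, 1:38--53, 1973.

\bibitem{LM} J.~Lee and C.~Ma. Dimension-free comparison inequalities between $f$-divergences for
Gaussian location mixtures. arXiv:2610.25070, 2026.

\bibitem{Mit} B.~S. Mityagin. Approximate dimension and bases in nuclear spaces.
\emph{Russian Math. Surveys}, 16(4), 1961.

\bibitem{Mum} D.~Mumford. \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer,
1976.

\bibitem{Niv} S.~Nivoche. Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on
the $\epsilon$-entropy. \emph{Invent. Math.}, 158, 2004.

\bibitem{PW21} Y.~Polyanskiy and Y.~Wu. Sharp regret bounds for empirical Bayes and compound
decision problems. arXiv:2109.03943, 2021.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}.
Cambridge University Press, 2025.

\bibitem{Sad} A.~Sadullaev. An estimate for polynomials on analytic sets.
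\emph{Math. USSR-Izv.}, 20, 1983.

\bibitem{SG} S.~Saha and A.~Guntuboyina. On the nonparametric maximum likelihood estimator for
Gaussian location mixture densities with application to Gaussian denoising.
\emph{Ann. Statist.}, 48:738--762, 2020.

\bibitem{WL} X.~Wang and Z.~Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE.
arXiv:2611.31728, 2026.

\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of
convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.

\bibitem{ZV} Y.~Zhang and S.~Volgushev. Adaptivity of the NPMLE to finitely discrete mixing
distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:analytic}}

\paragraph{Upper bounds.}
The map $z\mapsto v_z$ is holomorphic from $\CC^d$ to complex $\ell^2$, and
$\|v_z\|=e^{|z|^2/2}$. Suppose that $S$ lies in an $m$-dimensional real-analytic submanifold.
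Cover $S$ by finitely many patches $\gamma([-1,1]^m)$, where each $\gamma$ is real at real points
and is holomorphic and bounded on the polydisc of radius $3$. The Taylor coefficients of
$t\mapsto v_{\gamma(t)}$ are real vectors, and those of order $i$ have norm $O(2^{-i})$. The
coefficients of order at most $CL$ span a space of dimension $O(L^m)$, which is within $\epsilon$
of every $v_{\gamma(t)}$ on the patch. Thus $D_S(\epsilon)\lesssim L^m$.

Now let $\gamma$ be the helix or the spiral $(t\cos t,t\sin t)$. For large $R$ we have
$|\gamma(t)|^2\le e^{3R}$ on the complex disc $|t|\le R$. Take $R=\frac13\log L$. By Cauchy's
estimate, the $i$th Taylor coefficient of $v_{\gamma(t)}$ at $0$ has norm at most
$e^{L/2}R^{-i}$. Once $R\ge2b$, the first $k$ coefficients span a space within $2e^{L/2}(b/R)^k$
of every $v_{\gamma(t)}$ with $t\in I$. For $k=\lceil2L/\log(R/b)\rceil$ and large $L$, this error
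is at most $\epsilon$. So $D_{\gamma(I)}(\epsilon)\lesssim L/\log\log L$.

The Swiss roll is the product of a spiral arc and $[0,1]$, and
$v_{(\theta,y)}=v_\theta\otimes v_y$. Tensor products of approximating subspaces give
$D_S(C\epsilon)\le D_{\gamma(I)}(\epsilon)\,D_{[0,1]}(\epsilon)$. Lemma \ref{lem:trunc} bounds the
second factor by $O(L/\log L)$, as required.

\paragraph{Lower bounds.}
We need an estimate for exponential polynomials. In the rest of this appendix,
$\mathrm i=\sqrt{-1}$.

\begin{lemma}\label{lem:exp}
Let $2\le A\le B$ be integers, and let
$E(t)=\sum_{0\le r<A}\sum_{0\le s<B}c_{rs}\,t^re^{\mathrm ist}$ with $\max|c_{rs}|=1$. Then
$\|E\|_I\ge\exp(-CAB\log A)$, where $C$ depends only on $I$.
\end{lemma}

\begin{proof}
Write $E(t)=F(t,e^{\mathrm it})$, where $F(x,y)=\sum c_{rs}x^ry^s$. Fix $t\in[0,2\pi]$. The
polynomial $x\mapsto F(x,e^{\mathrm it})$ has degree less than $A$, and it agrees with $E$ at the
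points $t+2\pi j$ for $0\le j<A$. Lagrange interpolation gives
$$|F(x,e^{\mathrm it})|\le A(2\pi A+1)^A\,\|E\|_{[0,2\pi A]}\qquad\text{for }|x|=1.$$
By Cauchy's estimate, the maximum of $|F|$ on the unit torus is at least $1$. Hence
$\|E\|_{[0,2\pi A]}\ge e^{-CA\log A}$.

Let $\mu(\rho)$ be the logarithm of the maximum of
$\big|E\big(\frac{a+b}2+\frac{b-a}4(\zeta+\zeta^{-1})\big)\big|$ over $|\zeta|=\rho$. By
Hadamard's three-circles theorem, $\mu$ is convex in $\log\rho$. Also $\mu(1)=\log\|E\|_I$.

Choose $\rho=C_1A$, with $C_1\ge1$ depending only on $I$, so that the image of $|\zeta|=\rho$ is
an ellipse enclosing $[0,2\pi A]$. By the maximum principle, $\mu(\rho)\ge-CA\log A$. The image of
$|\zeta|=e\rho$ lies in a disc $|t|\le CA$, on which $|E|\le AB(CA)^Ae^{CAB}$. So
$\mu(e\rho)\le CAB$. Convexity now gives
$$\mu(1)\ge\mu(\rho)-\big(\mu(e\rho)-\mu(\rho)\big)\log\rho\ge-CAB\log A.\qedhere$$
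\end{proof}

For a small constant $c>0$, set
$$A=\lceil\log L\rceil,\qquad B=\Big\lfloor\frac{cL}{\log L\,\log\log L}\Big\rfloor,\qquad
\ell=\Big\lfloor\frac{cL}{\log L}\Big\rfloor.$$
For large $L$, both $AB\log A$ and $(B+\ell)\log(B+\ell)$ are at most $2cL$.

On the helix, the polynomial $\theta_3^r(\theta_1+\mathrm i\theta_2)^s$ equals
$t^re^{\mathrm ist}$. Let $g$ be a combination of these polynomials, over $r<A$ and $s<B$, whose
largest coefficient has modulus $1$. Lemma \ref{lem:exp} gives $\|g\|_S\ge e^{-CAB\log A}$, and
\eqref{eq:fock} gives $\|g\|_F\le e^{CB\log B}$. For small $c$ it follows that
$\|g\|_S>\epsilon\|g\|_F$. By Lemma \ref{lem:dual},
$D_S(\epsilon)\ge AB\asymp L/\log\log L$.

On the Swiss roll we have
$$(\theta_1^2+\theta_2^2)^{r+B-s}\,(\theta_1+\mathrm i\theta_2)^{2s}\,\theta_3^{\,l}
=t^{2B}\cdot t^{2r}e^{2\mathrm ist}\,y^l.$$
Let $g$ be a combination of these polynomials, over $r<A$, $s<B$ and $l\le\ell$, with coefficients
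$c_{rsl}$ of largest modulus $1$. By \eqref{eq:bern}, there is $y\in[0,1]$ with
$\max_{r,s}|\sum_lc_{rsl}y^l|\ge C^{-\ell}$. Apply Lemma \ref{lem:exp} at this $y$, with $2A$ and
$2B$ in place of $A$ and $B$. This gives
$$\|g\|_S\ge a^{2B}C^{-\ell}e^{-CAB\log A}.$$
The degree of $g$ is at most $4B+\ell$, so $\|g\|_F\le e^{C(B+\ell)\log(B+\ell)}$. For small $c$,
Lemma \ref{lem:dual} yields $D_S(\epsilon)\ge AB\ell\asymp L^2/(\log L\,\log\log L)$. \qed

\section{Proof of Theorem \ref{thm:smooth}}

We pass a curve through a sequence of thin $d$-dimensional grids. Let $(K_j)_{j\ge2}$ be a
nondecreasing sequence of positive integers. For each $j\ge2$ put $\ell=2^j$ and
$h=\ell^{-d-2}$, and define the invertible affine map
$$\Lambda_j(y)=\Big(\frac1\ell+h\sum_{s=1}^d\ell^{s-1}y_s,\ \ \ell^{-K_j}y_2,\ \dots,\
\ell^{-K_j}y_d\Big).$$
For $y$ in the grid $G_j=\{0,\dots,\ell-1\}^d$, let $x_y$ be the first coordinate of
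$\Lambda_j(y)$. The points $x_y$ are at least $h$ apart and lie in
$[\ell^{-1},\ell^{-1}+\ell^{-2}-h]$.

Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$, and let
$$F_j(x)=\ell^{-K_j}\sum_{y\in G_j}(y_2,\dots,y_d)\,\psi\Big(\frac{x-x_y}h\Big).$$
The support of $F_j$ lies in $(\frac3{4\ell},\frac5{4\ell})$, and these intervals are disjoint for
different $j$. Moreover, $\|F_j\|_{C^r}\le C(r,d)\,\ell^{\,1-K_j+r(d+2)}$. So $F=\sum_jF_j$ is of
class $C^r$ whenever $K_j\ge r(d+2)+2$ for all large $j$. Its graph
$S=\{(x,F(x)):0\le x\le1\}$ is then an embedded $C^r$ arc that contains every $\Lambda_j(G_j)$.

Let $g$ be a polynomial of degree less than $\ell=2^j$. Lagrange interpolation on $G_j$ gives
$$|g(\Lambda_j(y))|\le\ell^d\,(\|y\|_\infty+\ell)^{d\ell}\,\|g\|_S,\qquad y\in\CC^d.$$
The preimage of the unit polydisc under $\Lambda_j$ lies in $\{\|y\|_\infty\le\ell^{K_j+d+3}\}$.
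By Cauchy's estimate and \eqref{eq:fock},
$$\|g\|_F\le\exp(C_dK_j\,\ell\log\ell)\,\|g\|_S.$$
Lemma \ref{lem:dual} therefore gives $D_S(\epsilon)\ge\binom{\ell-1+d}{d}\ge\ell^d/d!$ whenever
$C_dK_j\ell\log\ell<L$.

Assume that $K_j=O(j)$, and put $K=K_{\lceil\log_2L\rceil}$. Take for $\ell$ the largest power of
two below $L/(2C_dK\log L)$, where we may assume $C_d\ge1$. Then $K_j\le K$, and so
$$D_S(\epsilon)\gtrsim_d\Big(\frac{L}{K\log L}\Big)^d.$$
The constant choice $K_j=r(d+2)+2$ gives the $C^r$ arc, and Lemma \ref{lem:trunc} supplies the
matching upper bound. If instead $K_j\to\infty$, the arc is $C^\infty$. Letting $K_j$ grow so
slowly that $K^d\le\omega(\epsilon)$ for all small $\epsilon$ proves the second statement. \qed

\end{document}
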